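# Explaining the Cost of Data Mixing: Logarithmic for Noise, Exponential with Capacity Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Zheng (2026) attribute data mixing laws to two mechanisms, noise reduction and capacity competition, assuming that domains share no rare skills. We allow arbitrary overlap and ask how many training runs are then needed to find a near-optimal mixture of $K$ domains. Under noise reduction alone, $O(\log K)$ runs suffice. No law is fitted, the number of latent topics is irrelevant, and the tolerated measurement error does not shrink with $K$. This is optimal up to a factor $\log\log K$, while any method that chooses its runs in advance needs $\Omega(K)$. Once capacity competition is added, every constant-factor approximation needs $e^{\Omega(K)}$ runs at any fixed error tolerance, and is NP-hard even when the law is known. This barrier disappears if capacity is allocated by the target distribution instead of the training mixture: $O(\log K)$ runs then match the best ordinary mixture at every model and data size. We also treat non-commuting covariances and searches run at small token budgets.

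## 1 Introduction

A data mixing law is a means of choosing a mixture. One trains proxy models on a collection of mixtures, fits a function to their losses, and minimizes it. The number of proxies grows with the number $K$ of domains. Chen et al. (2026) find empirically that the growth is linear, and Baniecki et al. (2026) train 1024 proxies for 288 domains.

The theory of Dai and Zheng (2026) suggests that much less could be enough. Their law has $5K$ parameters, and each run reports $K$ domain losses. This economy comes from their assumption that domains have disjoint tails. With arbitrary overlap, the number of parameters is unbounded. They list overlap and reliable fitting as open directions.

We show that the number of parameters is not what determines the cost. It is determined by which of their two mechanisms is active (Table 1).

**Table 1.** Runs needed to come within a constant factor of the optimal reducible loss, at a small constant error tolerance and with arbitrary overlap.

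| Setting | Sufficient | Necessary |
|---|---|---|
| Noise reduction | $O(\log K)$ | $\Omega(\log K/\log\log K)$ |
| Noise reduction, runs chosen in advance | | $\Omega(K)$ |
| Noise reduction, non-commuting covariances | $O(K^{1/3}\log K)$ | $K^{\Omega(1)}$ |
| Noise reduction and capacity competition | | $e^{\Omega(K)}$ |
| Noise reduction, capacity allocated by the target | $O(\log K)$ | |

Our main findings are as follows.

- **Optimization Without Fitting.** Adding a few target tokens to a run lowers the loss on each domain. These $K$ decreases give the whole gradient of the target loss. A thresholded multiplicative update then needs only $O(\log K)$ gradients.
- **A Sharp Trade-Off.** With $Q$ runs, the best worst-case approximation ratio is $K^{\Theta(1/Q)}$, for all $Q$ up to order $\log K/\log\log K$.
- **Hardness from Capacity Competition.** Domains that share skills also share the capacity needed to store them. A group of such domains can be much better than any generic mixture and still be invisible to exponentially many runs.
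- **A Remedy.** Separating the allocation of capacity from the allocation of tokens restores the logarithmic bound, and never increases the optimal loss.

## 2 Related Work

**Data Mixing Laws.** Ye et al. (2025), Liu et al. (2025) and Shukor et al. (2025) fit surrogate losses to proxy runs. Hashimoto (2021) uses sums of reciprocals of linear forms, which resemble our topic model. Baniecki et al. (2026) design proxy mixtures for a linear surrogate. Theorem 4.3(ii) applies to every design fixed in advance, whatever surrogate is fitted. On the theoretical side, Medvedev et al. (2025) derive optimal mixtures for given learning curves, and Wu et al. (2026) identify when auxiliary data improve scaling rates. Our law extends that of Dai and Zheng (2026). We know of no earlier guarantee of global near-optimality from $o(K)$ runs for overlapping domains.

**Symmetry of Influence.** The idea of training on the target and measuring the effect on the candidate data appears in Ko et al. (2024) and Jain et al. (2025), who use it to score examples. Equilibrium propagation (Scellier and Bengio, 2017) uses a similar finite difference. We use an exact version for mixing laws.

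**Multiplicative Algorithms.** Multiplicative updates for optimal design go back to Silvey et al. (1978). Our thresholding follows Awerbuch and Khandekar (2008) and, most closely, Ene and Vladu (2019). The proof of Theorem 4.4(i) adapts the cube-root argument of Ene and Vladu, which descends from Christiano et al. (2011). Polylogarithmic iteration bounds are known for related fair packing and covering problems with explicit matrices (Diakonikolas et al., 2020). Here the matrix is unknown, and the bound must not depend on its number of rows or on its entries.

**Oracle Lower Bounds.** Our constructions use nested hidden layers as in Balkanski and Singer (2018), a hidden chain as in Nemirovski and Yudin (1983), and a planted random set as in Svitkina and Fleischer (2011). Our task is to realize them within a mixing law, when each run reveals all $K$ losses at any chosen scale.

## 3 Preliminaries and Problem Description

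### 3.1 The Mixing Law with Overlapping Tails

We group skills into finitely many *topics*. Topic $k$ has a nonzero *loading* $p_k=(p_{1k},\dots,p_{Kk})\ge0$, which records its frequency in each domain. A run with $Dz_i$ tokens from domain $i$ gives topic $k$ the *exposure* $y_k=\langle p_k,z\rangle$. Applying the law of Dai and Zheng to each topic gives

$$
L_i(z\mid N,D)=E_i+\sum_k p_{ik}\Big[c_kx_k^{-b_k}+A_k(Dy_k)^{-a_k}\Big], \tag{1}
$$

where the capacity allocation is

$$
x=x^*(z,N)=\arg\min\Big\{\sum_k y_kc_kx_k^{-b_k}:\ x>0,\ \sum_kx_k\le N\Big\}.
$$

Here $A_k,b_k,c_k>0$ and $a_k\in[a,1)$ for a fixed $a\in(0,1)$. If each domain has one private topic, (1) is their law with the size of the shared head neglected. We place no restriction on the loadings or on the number of topics.

### 3.2 The Fixed-Capacity Law

If $x$ does not depend on $z$, the capacity term can be absorbed into $E_i$. In this case we also allow positive semidefinite matrix loadings $P_{ik}$ with $\sum_iP_{ik}\succ0$:

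$$
L_i(z\mid D)=E_i+\sum_kA_kD^{-a_k}\operatorname{tr}\big(P_{ik}P_k(z)^{-a_k}\big),\qquad P_k(z)=\sum_iz_iP_{ik}. \tag{2}
$$

We call (2) *scalar* if all loadings are $1\times1$. This corresponds to the simultaneously diagonalizable covariances of Dai and Zheng.

**Connection with Linear Regression.** Give domain $i$ the covariance $\mathbf H_i=\bigoplus_k\bigoplus_{j\ge1}j^{-\alpha_k}P_{ik}$, and take an isotropic teacher. Gradient flow for time $D/2$ has excess loss $\operatorname{tr}(\mathbf H_ie^{-D\sum_lz_l\mathbf H_l})$. Comparing a unimodal sum with its integral gives

$$\sum_jj^{-\alpha}e^{-xj^{-\alpha}}=\alpha^{-1}\Gamma(1-1/\alpha)\,x^{-(1-1/\alpha)}+O(1/x).$$

So this learner obeys (2) with $a_k=1-1/\alpha_k$, up to $O(1/D)$, on mixtures bounded away from zero. For a fixed instance and large $D$, that error lies within the tolerance defined next.

### 3.3 Problem Setup

The target $w\in\Delta^{K-1}$ is known, and all parameters of the law are unknown. At the target scale, let

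$$J(z)=\sum_iw_i\big(L_i(z)-E_i\big),\qquad J^*=\inf\{J(h):h\in\Delta^{K-1},\ h>0\}.$$

We assume $J^*>0$. A *run* specifies a mixture $h$ and any scale $(N',D')$. It returns a vector $\widehat L$ with

$$|\widehat L_i-L_i(h\mid N',D')|\le\delta\,J^*(N',D')\quad\text{for all }i. \tag{3}$$

Errors are otherwise arbitrary, so they cover both measurement error and imperfections of the law. An unnormalized $z$ denotes the mixture $z/\|z\|_1$ trained on $D\|z\|_1$ tokens.

A procedure may be adaptive and randomized. It *misses by $R$* on a class of laws if, for some law in the class and some errors satisfying (3), its output has $J(\widehat h)\ge RJ^*$ with probability at least $1/2$.

Throughout, $R\ge2$, $\delta\in(0,1]$, $\varepsilon\in(0,1/16]$ and $\Lambda=\log(2K/\varepsilon)$. The constants $c,C>0$ depend only on $a$.

## 4 Theoretical Framework for Mixture Search

### 4.1 Noise Reduction Needs Logarithmically Many Runs

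**Proposition 4.1 (Reciprocity).** *Under (2), let $\widetilde J(z)=\frac1\sigma\int_0^\sigma J(z+tw)\,dt$. For all $z>0$ and $\sigma>0$,*

$$-\nabla\widetilde J(z)=\frac{L(z)-L(z+\sigma w)}{\sigma}.$$

*Proof.* Let $\Phi(z)=\sum_k\frac{A_kD^{-a_k}}{1-a_k}\operatorname{tr}P_k(z)^{1-a_k}$. Then $L-E=\nabla\Phi$, so $J=\langle w,\nabla\Phi\rangle$ and $\widetilde J(z)=(\Phi(z+\sigma w)-\Phi(z))/\sigma$. Differentiate. ∎

Algorithm 1 (Appendix A) measures this difference with two runs. It raises the weight of each domain whose decrease is clearly above average, and renormalizes.

**Theorem 4.2 (Logarithmic Search).** *For every scalar law (2) and $\delta\le a\varepsilon^3/32$, the iterate $h^T$ of Algorithm 1, obtained from $2T$ runs, satisfies*

$$\log\frac{J(h^T)}{J^*}\le13\varepsilon+\frac{90\log(2K/\varepsilon)}{a^2\varepsilon T}.$$

**Theorem 4.3 (Lower Bounds).** *Fix any target $w$. A procedure with $Q$ runs misses by $R$ on scalar laws (2) in each of the following cases:*

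*(i) $(Q+2)\log\big((Q+2)R/\delta\big)\le c\log K$;*

*(ii) the runs are chosen before any result is seen, and $Q+1\le\delta R^{-C}K$.*

Fix $\delta\le a/2^{17}$ and take $\varepsilon=1/16$. The two theorems show that the optimal worst-case ratio is $K^{\Theta(1/Q)}$ for $1\le Q\le c'\log K/\log\log K$, where $c'>0$ depends on $a$ and $\delta$. Part (ii) is consistent with the linear growth observed by Chen et al. (2026), and shows that adaptivity is essential to avoid it.

**The Effect of Non-Commuting Covariances.** Without a common eigenbasis, one domain can become useful only after another has been learned. The cost is then polynomial, but still sublinear.

**Theorem 4.4 (Matrix Loadings).**

*(i) For every law (2), if $\delta\le a\varepsilon^3/32$ and $T\ge7K^{1/3}\Lambda/(a\varepsilon^2)$, then Algorithm 1 has $J(h^T)\le e^{16\varepsilon}J^*$.*

*(ii) If the target is a single domain and $Q+R\le(\delta K^{1-a})^c$, then every procedure with $Q$ runs misses by $R$ on laws (2).*

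### 4.2 Capacity Competition Needs Exponentially Many Runs

**Theorem 4.5 (Hardness).** *The following hold for laws (1), even when all topics have $a_k=a$ and $b_k=a/(1-a)$.*

*(i) Fix any target $w$ and any scale $(N,D)$. Every procedure with $Q$ runs misses by $R$ if*

$$4K^2(Q+1)\le\exp\big(\delta^2R^{-C}K\big).$$

*(ii) For every constant $R$, approximating $J^*$ within a factor $R$ is NP-hard when the law is given explicitly.*

These exponents are those of a common spectrum $j^{-\alpha}$ with $\alpha=1/(1-a)$. The runs in (i) may use any model size and token budget. The bound remains superpolynomial for errors as small as $\delta=K^{-0.49}$.

**All Three Ingredients Are Needed.** Without the capacity term, Theorem 4.2 applies. Without the noise term, $h=w$ is optimal by the definition of $x^*$, as Dai and Zheng observed.

Without overlap, the bi-level problem is convex after a change of variables. Put $h_i=e^{u_i}/\sum_je^{u_j}$ and $x_i=(b_ic_ie^{u_i})^{1/(1+b_i)}$. The optimality conditions give $x=x^*(h,N)$ whenever $\sum_ix_i=N$. The objective

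$$\sum_iw_i\Big[c_ix_i^{-b_i}+A_iD^{-a_i}\Big(\sum_je^{u_j-u_i}\Big)^{a_i}\Big]$$

is convex in $u$. Raising all $u_i$ equally leaves $h$ unchanged and lowers the objective. The constraint can therefore be relaxed to the convex constraint $\sum_ix_i\le N$.

### 4.3 Decoupling Capacity from Sampling

In (1), one vector decides both which skills are stored and how often they are seen. Suppose instead that capacity is allocated as $x^*(w,N)$, whatever the training mixture. In the sketched linear model, this means taking the top-$N$ sketch of the target covariance.

**Corollary 4.6.** *Assume $\langle p_k,w\rangle>0$ for all $k$. Fix the allocation $x^*(w,N)$, and run Algorithm 1 on the resulting scalar law (2) with $\delta\le a\varepsilon^3/32$ and $T\ge90\Lambda/(a\varepsilon)^2$. The sum of the capacity and noise terms of the final target loss is at most $e^{14\varepsilon}$ times the optimum $J^*$ of (1).*

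*Proof.* Let $q$ be any positive mixture. The allocation $x^*(w,N)$ minimizes the target's capacity term, so that term is no larger than under $x^*(q,N)$. By Theorem 4.2, the noise term at $h^T$ is at most $e^{14\varepsilon}$ times that at $q$. Add the two bounds. ∎

### 4.4 Extrapolation to Unseen Scales

When the exponents $a_k$ differ, the optimal mixture moves with $D$. It can still be found at small scale, without estimating any exponent.

**Theorem 4.7 (Extrapolation).** *Let $D_0<D$ and $\delta\le a\varepsilon^7(D_0/D)^5/256$. For scalar laws (2), the guarantee of Theorem 4.2 at budget $D$ can be attained with $O(\log(D/(\varepsilon D_0)))$ runs per iteration. These runs use at most $5D_0$ tokens per iteration in total.*

A fixed capacity term cancels in the differences that the algorithm uses. The proxies may therefore also be smaller models, provided their allocation is fixed.

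## 5 Conclusion and Future Work

With overlapping domains, noise reduction can be optimized in logarithmically many runs. Adding capacity competition raises the cost to exponential, unless capacity is allocated separately. Several questions remain.

**Trained Networks.** Our theorems concern laws (1) and (2). We report no experiments, and our constants are too large to give useful budgets at small $K$. Reciprocity should be tested on language models, as should ways of fixing their capacity allocation.

**Error Models.** The bounds on the number of runs use the worst-case errors in (3). The lower bounds need not hold for exact losses or for independent mean-zero errors. Theorem 4.5(ii) involves no errors.

**Remaining Gaps.** We leave a factor $\log\log K$ in the scalar case, and we do not determine the exponent in the matrix case.

## A Algorithm

**Algorithm 1: Mixture Search by Reciprocity.**

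Set $\sigma=\varepsilon^2/8$, $v=\frac12(w+\mathbf 1/K)$ and $h^0=v$. For $t=0,\dots,T-1$, with $h=h^t$:

1. *Measure.* Run $h$ and $h+\sigma w$, and set $\widehat g=\big(\widehat L(h)-\widehat L(h+\sigma w)\big)/\sigma$.
2. *Boost.* Set $\lambda=(1+8\varepsilon)\langle h,\widehat g\rangle$ and $\rho_i=\max\{1,\widehat g_i/\lambda\}$.
3. *Normalize.* Set $Z=(\langle h,\rho\rangle-\varepsilon)/(1-\varepsilon)$ and $h^{t+1}=\varepsilon v+(h\odot\rho-\varepsilon v)/Z$.

Here $\odot$ is the entrywise product. By induction, each iterate lies in the simplex and satisfies $h^t\ge\varepsilon v$. Hence

$$
h_i^t\ge\frac{\varepsilon}{2K},\qquad \sigma w\le\frac\varepsilon4h^t,\qquad h^{t+1}\ge\frac{h^t\odot\rho}{Z},\qquad(1-\varepsilon)(Z-1)=\sum_ih_i^t(\rho_i-1)\ge0. \tag{4}
$$

We write $\rho^t$ and $Z_t$ for the values at iteration $t$.

## B Proofs of the Upper Bounds

### B.1 Structure of the Target Loss

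**Lemma B.1.** *Under (2), let $F\in\{J,\widetilde J\}$, $z>0$ and $g=-\nabla F(z)$.*

*(a) There are a concave functional $B$ and seminorms $\|\cdot\|_i$, independent of $z$, such that*

$$F(z)=\max_\phi\Big\{B(\phi)-\sum_iz_i\|\phi\|_i^2\Big\}.$$

*The maximizer $\phi_z$ has $\|\phi_z\|_i^2=g_i$. In particular, $F$ is convex and nonincreasing.*

*(b) For every vector $r>0$, we have $F(z\odot r)\le F(z)+\sum_iz_ig_i(1/r_i-1)$.*

*(c) We have $-\langle z,\nabla J(z)\rangle\ge aJ(z)$. If $z'\ge\theta z$ with $0<\theta\le1$, then $J(z')\le J(z)/\theta$.*

*Proof.* Use $X^{-a_k}=\frac{\sin\pi a_k}{\pi}\int_0^\infty s^{-a_k}(X+sI)^{-1}ds$, and write $P_k(w)$ as a sum of rank-one matrices. This expresses both $J$ and $\widetilde J$ in the form

$$F(z)=\int\xi^\top\Big(M+\sum_iz_iG_i\Big)^{-1}\xi\;d\omega,$$

where $\omega$ is a positive measure on tuples $(\xi,M,G_1,\dots,G_K)$ with $M\succ0$ and $G_i\succeq0$. Part (a) follows by completing the square, with

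$$B(\phi)=\int(2\xi^\top\phi-\phi^\top M\phi)\,d\omega,\qquad\|\phi\|_i^2=\int\phi^\top G_i\phi\,d\omega,\qquad\phi_z=\Big(M+\sum_iz_iG_i\Big)^{-1}\xi.$$

For (b), put $\phi=\phi_z$, so that $\xi=M\phi+\sum_iz_iG_i\phi$. For every $\psi$,

$$2\xi^\top\psi\le\phi^\top M\phi+\psi^\top M\psi+\sum_iz_i\big(\phi^\top G_i\phi/r_i+r_i\psi^\top G_i\psi\big).$$

By (a), $F(z\odot r)\le\int\phi^\top M\phi\,d\omega+\sum_iz_ig_i/r_i$. Since $F(z)=\int\phi^\top M\phi\,d\omega+\sum_iz_ig_i$, part (b) follows.

For (c), write $J=\sum_kJ_k$, with $J_k\ge0$ homogeneous of degree $-a_k\in(-1,-a]$. Apply Euler's identity and monotonicity. ∎

Since $v\ge q/(2K)$ for every mixture $q$, part (c) gives $J(h^0)\le2KJ^*$. The optimal loss decreases with the budget. So for $\delta\le a\varepsilon^3/32$, Proposition 4.1 and (3) give

$$|\widehat g_i+\partial_i\widetilde J(h)|\le2\delta J^*/\sigma\le a\varepsilon J^*/2. \tag{5}$$

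### B.2 One Iteration

**Lemma B.2.** *Let $F\in\{J,\widetilde J\}$, $h=h^t$, $g=-\nabla F(h)$ and $\mu=\langle h,g\rangle>0$. Suppose*

$$|\widehat g_i-g_i|\le\varepsilon(g_i+\mu)\quad\text{for all }i. \tag{6}$$

*Then $F(h^{t+1})\le F(h)-\varepsilon(Z-1)\mu$, and $g_i\le e^{13\varepsilon}\rho_i\mu$ for all $i$.*

*Proof.* By (6), $|\langle h,\widehat g\rangle-\mu|\le2\varepsilon\mu$. As $\varepsilon\le1/16$, it follows that

$$\lambda-\varepsilon\mu\ge(1+4\varepsilon)\mu,\qquad\lambda+\varepsilon\mu\le e^{11\varepsilon}\mu.$$

Thus $g_i\le(\rho_i\lambda+\varepsilon\mu)/(1-\varepsilon)\le e^{13\varepsilon}\rho_i\mu$. If $\rho_i>1$, then $\widehat g_i=\rho_i\lambda$, so

$$\frac{g_i}{\rho_i}\ge\frac{\lambda-\varepsilon\mu}{1+\varepsilon}\ge\frac{1+\varepsilon}{1-\varepsilon}\,\mu.$$

By monotonicity, (4), and Lemma B.1(b) with $r=\rho/Z$,

$$
\begin{aligned}
F(h^{t+1})-F(h)&\le(Z-1)\sum_i\frac{h_ig_i}{\rho_i}-\sum_ih_i(\rho_i-1)\frac{g_i}{\rho_i}\\
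&\le(Z-1)\mu-(1+\varepsilon)(Z-1)\mu.\qquad∎
\end{aligned}
$$

### B.3 Proof of Theorem 4.2

Let $g(z)=-\nabla J(z)$ and $\mu(z)=\langle z,g(z)\rangle$. For scalar loadings, $g_i$ is a nonnegative combination of the $y_k^{-1-a_k}$, and $J-\mu=\sum_k(1-a_k)J_k$. Hence, if $z'\ge\theta z$ with $0<\theta\le1$,

$$g(z')\le\theta^{-2}g(z),\qquad(J-\mu)(z')\le\theta^{-1}(J-\mu)(z). \tag{7}$$

**Step 1: The Measured Gradient Is Accurate.** The vector $-\nabla\widetilde J(h)$ is the average of $g(h+tw)$ over $t\in[0,\sigma]$. By (4) and (7),

$$(1-\varepsilon/2)\,g(h)\le-\nabla\widetilde J(h)\le g(h). \tag{8}$$

Together with (5) and $\mu\ge aJ^*$, this proves (6) for $F=J$. Let $e_t=\log(J(h^t)/J^*)$. Then $e_0\le\Lambda$, and Lemma B.2 gives

$$e_t-e_{t+1}\ge a\varepsilon(Z_t-1)\ge a\varepsilon\log Z_t\ge0.$$

**Step 2: A Certificate of Optimality.** Suppose $g_i(h)\le\gamma\mu(h)$ for all $i$, with $\gamma\ge1$. For every positive mixture $q$, Lemma B.1(c) and convexity give

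$$\gamma J(q)\ge J(q/\gamma)\ge J(h)+\mu(h)-\langle q,g(h)\rangle/\gamma\ge J(h).$$

So $J(h)\le\gamma J^*$.

**Step 3: Slow Progress Yields a Certificate.** Consider the window $t\le j<t'=t+W$. Put $d=e_t-e_{t'}$ and $\Theta=\sum_j\log Z_j\le d/(a\varepsilon)$. By (4), $h^{t'}\ge e^{-\Theta}h^j$ throughout the window, and

$$1\ge h_i^{t'}\ge e^{-\Lambda-\Theta}\prod_j\rho_i^j.$$

So each domain $i$ has a time $j$ in the window with $\log\rho_i^j\le\Lambda/W+\Theta$. For this $j$, (7) and Lemma B.2 give

$$g_i(h^{t'})\le e^{2\Theta}g_i(h^j)\le e^{13\varepsilon+\Lambda/W+3\Theta}\mu(h^j).$$

The second inequality in (7) gives

$$
\begin{aligned}
\mu(h^j)&\le J(h^j)-e^{-\Theta}(J-\mu)(h^{t'})\\
&\le\mu(h^{t'})+(e^d-e^{-\Theta})J(h^{t'})\\
&\le\Big(1+\frac{e^{d+\Theta}-1}{a}\Big)\mu(h^{t'})\le e^{(d+\Theta)/a}\mu(h^{t'}),
\end{aligned}
$$

where the last step is Bernoulli's inequality. With $\kappa=5/(a^2\varepsilon)$, Step 2 now yields

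$$e_{t+W}\le13\varepsilon+\Lambda/W+\kappa\,(e_t-e_{t+W}). \tag{9}$$

**Step 4: Solve the Recurrence.** Let $u_t=e_t-13\varepsilon$. Suppose $u_t\le2y$ with $0<y\le\Lambda$, and take $W=\lceil2\Lambda/y\rceil\le3\Lambda/y$. By (9), a window ending with $u>y$ has lowered $u$ by more than $y/(2\kappa)$. Hence $u\le y$ after at most $\lceil2\kappa\rceil$ windows, that is, after at most $9\kappa\Lambda/y$ iterations.

Summing over the levels $y,2y,4y,\dots$ below $\Lambda$ shows that $u_T\le y$ whenever $T\ge18\kappa\Lambda/y$. For $y>\Lambda$ this holds from the start. Take $y=18\kappa\Lambda/T$. ∎

### B.4 Proof of Theorem 4.4(i)

Property (7) can fail for matrices, so we work with $F=\widetilde J$. Let $\mu_t=-\langle h^t,\nabla\widetilde J(h^t)\rangle$. By (4) and Lemma B.1(c),

$$\frac{J(h^t)}{1+\varepsilon/4}\le\widetilde J(h^t)\le J(h^t),\qquad\mu_t\ge\frac{a\widetilde J(h^t)}{1+\varepsilon/4}\ge\frac a2J(h^t).$$

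Thus (5) implies (6). By Lemma B.2, $\log\widetilde J$ falls by at least $\frac a2\varepsilon(Z_t-1)$ in iteration $t$. Its total decrease is at most $\log4K\le\Lambda$. Using (4) and $h_i^0\ge1/(2K)$, we obtain

$$\sum_t(Z_t-1)\le\frac{2\Lambda}{a\varepsilon},\qquad\sum_t\log\rho_i^t\le\frac{3\Lambda}{a\varepsilon}\quad\text{for each }i.$$

An iteration with some $\rho_i^t>1+K^{2/3}$ has $Z_t-1\ge\varepsilon K^{-1/3}/2$. There are at most $4K^{1/3}\Lambda/(a\varepsilon^2)$ such iterations. The others form a set $\mathcal N$ with $|\mathcal N|\ge3K^{1/3}\Lambda/(a\varepsilon^2)$. On $\mathcal N$ we have $\sqrt{\rho_i^t}-1\le K^{1/3}\log\rho_i^t$, so

$$\sum_{t\in\mathcal N}\sqrt{\rho_i^t}\le(1+\varepsilon)|\mathcal N|.$$

Take probability weights $\pi_t\propto\mu_t^{-1/2}$ on $\mathcal N$. Put $\bar\phi=\sum_t\pi_t\phi_{h^t}$ and $\bar\mu=\sum_t\pi_t\mu_t$. Since $\pi_t\sqrt{\mu_t}$ is constant, Lemma B.2 and the triangle inequality give

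$$\|\bar\phi\|_i\le e^{13\varepsilon/2}(1+\varepsilon)\sum_t\pi_t\sqrt{\mu_t}\le\sqrt{e^{15\varepsilon}\bar\mu}.$$

By concavity, $B(\bar\phi)\ge\sum_t\pi_t(\widetilde J(h^t)+\mu_t)\ge\widetilde J(h^T)+\bar\mu$. For every positive mixture $q$, Lemma B.1 now gives

$$e^{15\varepsilon}J(q)\ge\widetilde J(e^{-15\varepsilon}q)\ge B(\bar\phi)-\bar\mu\ge\widetilde J(h^T)\ge e^{-\varepsilon}J(h^T).\qquad∎$$

### B.5 Proof of Theorem 4.7

It suffices to produce an estimate satisfying (6) for $F=J$. Let $S=D/D_0$, $\ell=\log_2S$ and $m=\lceil\log_{3/2}(2S/\varepsilon)\rceil$. Truncate the Taylor series of $y^{-\ell}$ at $y=2$:

$$\Pi(y)=2^{-\ell}\sum_{j<m}\binom{\ell+j-1}{j}(1-y/2)^j=:\sum_{j<m}q_jy^j.$$

For $y\in[1,2]$, put $u=1-y/2\in[0,1/2]$. All terms of the series are nonnegative, and the omitted fraction of its sum is at most

$$(2/3)^m\Big(\frac{1-u}{1-3u/2}\Big)^\ell\le(2/3)^mS\le\varepsilon/2.$$

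Hence $y^\ell\Pi(y)\in[1-\varepsilon/2,1]$. Also,

$$\sum_j|q_j|2^j\le2^{-\ell}\sum_{j<m}\binom{\ell+j-1}{j}2^j\le4^{m-1}\le(2S/\varepsilon)^4.$$

Perform the measurement step at each budget $2^{-j}D_0$ with $j<m$, obtaining $\widehat g^{(j)}$. This costs at most $5D_0$ tokens. Set $\widehat g=\sum_jq_j\widehat g^{(j)}$.

Without errors, the contribution of topic $k$ to $\widehat g$ is its nonnegative contribution to $-\nabla\widetilde J(h)$, multiplied by $y^\ell\Pi(y)$ at $y=2^{a_k}$. By (8), the result lies between $(1-\varepsilon)g$ and $g$.

The optimum at budget $2^{-j}D_0$ is at most $2^jSJ^*$. So the errors change each coordinate by at most

$$\frac{2\delta SJ^*}{\sigma}\sum_j|q_j|2^j\le256\,\delta S^5\varepsilon^{-6}J^*\le a\varepsilon J^*\le\varepsilon\mu.\qquad∎$$

## C Proofs of the Lower Bounds

All instances have $E_i=0$ and $a_k=a$. We call $A_k$ the *mass* of topic $k$ and write $h(S)=\sum_{i\in S}h_i$. Under (2), changing the budget rescales the losses and the tolerance equally, so there we take $D=1$.

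For each bound on the number of runs, we draw a random instance and give the procedure simulated answers. We show that, with probability at least $1/2$, all answers satisfy (3) and the output has $J\ge RJ^*$. Averaging then gives a fixed instance with the same property. An admissible oracle returns the simulated answer when it satisfies (3), and the exact answer otherwise.

### C.1 Proof of Theorem 4.3

**Step 1: The Instance.** For an integer $r\ge1$, let

$$\tau=(8R)^{-1/a},\qquad\kappa=\tau/r,\qquad\eta=\delta\tau^4/(4r).$$

Take nonempty sets of domains $S_0\supset\dots\supset S_r$ with $w(S_0)\le\tau\kappa$, and let $B_j=S_{j-1}\setminus S_j$. One topic has mass $1$ and loading $\tau\mathbf 1+\mathbf 1_{S_r}$. For $1\le j\le r$, topic $j$ has mass $\kappa$ and loading $\tau\mathbf 1+\kappa^{-1}\mathbf 1_{B_j}$. Define

$$f_\star=(\tau+h(S_r))^{-a},\qquad f_j=(\tau+h(B_j)/\kappa)^{-a},\qquad U=f_\star+\kappa\sum_jf_j.$$

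Then

$$L_i=\tau U+\mathbf 1[i\in S_r]f_\star+\sum_j\mathbf 1[i\in B_j]f_j,\qquad\tau U\le J\le2\tau U.$$

We always have $U\ge1/2$, and $U\le2$ when $h(S_r)=1$. So $\tau/2\le J^*\le4\tau$. If $h(S_r)\le\tau$, then $J(h)\ge\tau(2\tau)^{-a}\ge RJ^*$.

**Step 2: Simulated Answers.** The *level-$t$ answer* replaces $f_\star$, and every $f_j$ with $j>t$, by $\tau^{-a}$. It depends on the instance only through $S_0,\dots,S_t$. The function $x\mapsto(\tau+x)^{-a}$ is $\tau^{-2}$-Lipschitz on $x\ge0$. So if $h(S_t)\le\eta$, the error is at most

$$\eta/\tau+r\eta/\tau^3\le\delta\tau/2\le\delta J^*.$$

**Step 3: Adaptive Procedures.** Let $r=Q+1$ and $m=\lceil2r/\eta\rceil$. For small enough $c$, the hypothesis of (i) implies $K\ge m^{r+1}$. Let $S_0$ consist of the $m^r$ domains of smallest target weight, so that $w(S_0)\le1/m\le\tau\kappa$. Let $S_t$ be a uniformly random subset of $S_{t-1}$ of relative size $1/m$.

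Give run $t$ the level-$t$ answer, and count the output as the $r$-th mixture. The $t$-th mixture $h$ depends only on $S_0,\dots,S_{t-1}$ and the procedure's randomness. Markov's inequality gives $\Pr(h(S_t)>\eta)\le1/(m\eta)\le1/(2r)$. A union bound proves (i), since $\eta\le\tau$.

**Step 4: Runs Chosen in Advance.** Let $r=2$, $n=\lfloor\tau^2K/2\rfloor$ and $m=\lceil4/\tau\rceil$. For large enough $C$, the hypothesis of (ii) implies $Q+1\le\eta n/(4m^2)$. Let $S_0$ consist of the $n$ domains of smallest target weight. Let $S_1$ be a random $m$-subset of $S_0$, and $S_2$ a random singleton in $S_1$.

Give every run the level-1 answer. A mixture has at most $m/\eta$ entries above $\eta/m$. So the probability that some run has $h(S_1)>\eta$ is at most $Qm^2/(\eta n)\le1/4$. Given $S_1$, the output is independent of $S_2$, so $\Pr(\widehat h(S_2)>\tau)\le1/(m\tau)\le1/4$. ∎

### C.2 Proof of Theorem 4.4(ii)

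**Step 1: The Instance.** Number the domains $0,\dots,n$, with $0$ the target. Set

$$r=Q+\lceil6R\rceil,\qquad\ell=r^{2+2/a},\qquad\beta=\frac1{2nr^2},\qquad\eta=\frac{\delta}{64r^3\ell^3n^a}.$$

For small enough $c$, the hypothesis implies $n\ge2r$ and $2r^2/(\eta n)\le1/2$.

There is one topic, of mass $1$, with orthonormal basis $e_1,\dots,e_r,f_1,\dots,f_n$. Its loadings are $P_0=\beta I+e_1e_1^\top$ and $P_i=I+\ell d_id_i^\top$ for $i\ge1$. Draw distinct $i_1,\dots,i_r$ uniformly from $\{1,\dots,n\}$, and set

$$d_{i_j}=e_j-e_{j+1}\ \ (j<r),\qquad d_{i_r}=\sqrt2\,e_r,\qquad d_i=\sqrt2\,f_i\ \text{ otherwise}.$$

With $\gamma=\beta h_0+1-h_0\in[\beta,1]$, the mixture matrix is

$$H=\gamma I+h_0e_1e_1^\top+\ell\sum_{i\ge1}h_id_id_i^\top,$$

and $J=\beta\operatorname{tr}H^{-a}+e_1^\top H^{-a}e_1$. Since $\|H\|\le4\ell$, we have $J^*\ge1/(4\ell)$. Call a domain $i\ge1$ *light* if $h_i\le\eta\gamma$. At most $1/\eta$ of them are not light.

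**Step 2: The Gap.** Let $h$ be uniform on $i_1,\dots,i_r$. Since $e_1=\sum_{j<r}d_{i_j}+d_{i_r}/\sqrt2$, Cauchy–Schwarz gives $e_1^\top H^{-1}e_1\le r^2/\ell$. By Jensen's inequality,

$$J^*\le\beta(n+r)+(r^2/\ell)^a\le2/r^2.$$

Now let $h$ be any mixture in which $i_r$ is light. The unit vector $x=r^{-1/2}\sum_je_j$ has $x^\top Hx\le3$. Therefore

$$1/r=\langle e_1,x\rangle^2\le(e_1^\top H^{-a}e_1)(x^\top H^ax)\le3J(h),$$

and $J(h)\ge(r/6)J^*\ge RJ^*$.

**Step 3: Simulated Answers.** Answer run $t$ with the exact losses of the modified instance in which $d_{i_j}=\sqrt2f_{i_j}$ for all $j>t$. Count the output as mixture $Q+1\le r$. The $t$-th mixture then depends on the instance only through $i_1,\dots,i_{t-1}$. With probability at least $1-2r^2/(\eta n)\ge1/2$, the domains $i_t,\dots,i_r$ are light in the $t$-th mixture for every $t$. Assume this event.

The loadings of both instances preserve the space $\mathcal V=\operatorname{span}\{e_j,f_{i_j}:j\le r\}$, and they agree on $\mathcal V^\perp$. So we restrict to $\mathcal V$. Deleting the rank-one terms of $i_t,\dots,i_r$ from $H$ gives the same matrix $H_0$ in both instances, and $H_0\preceq H\preceq(1+2r\ell\eta)H_0$. Since $X\mapsto X^{-a}$ is operator decreasing,

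$$(1-2r\ell\eta)H_0^{-a}\preceq H^{-a}\preceq H_0^{-a}.$$

For $j>t$, both versions of $d_{i_j}$ are eigenvectors of $H_0$ with eigenvalue $\gamma$ and squared norm $2$. Hence $\operatorname{tr}_{\mathcal V}(P_iH_0^{-a})$ is the same in both instances for every $i$. It is at most $4\ell\beta^{-a}\le8\ell r^2n^a$. The error is therefore at most $16r^3\ell^2n^a\eta=\delta/(4\ell)\le\delta J^*$. ∎

### C.3 Proof of Theorem 4.5(i)

**Step 1: A Closed Form.** Let $b=a/(1-a)$ and $c_k=A_k^{1+b}$. Define

$$V_i(h)=\sum_kA_kp_{ik}y_k^{-a},\qquad\Psi(h)=\sum_kA_ky_k^{1-a}=\langle h,V(h)\rangle.$$

The optimality conditions give $x_k^*=NA_ky_k^{1-a}/\Psi$. Substituting in (1),

$$L_i(h\mid N,D)=V_i(h)\big(D^{-a}+(\Psi(h)/N)^b\big).$$

We multiply all masses specified below by $ND^{-a/b}$, and keep the symbols $V,\Psi$ for the unscaled quantities. Up to a constant factor, the target loss is then

$$J(h)=\langle w,V(h)\rangle\big(1+\Psi(h)^b\big). \tag{10}$$

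At any other scale, $L_i=V_i\,(s_1+s_2\Psi^b)$ for some $s_1,s_2>0$.

**Step 2: The Instance.** Let $m$ be the least integer with $(m^a/2)^b\ge16R(1+4^b)$. Set

$$\tau=m^{-b},\qquad\tau'=(\tau m^{-a})^{1/(1-a)}\le\tau,\qquad s=\lceil4m/\tau\rceil,\qquad\Gamma=\frac{8m^a}{\tau\tau'}.$$

Each of $m,1/\tau,1/\tau',s,\Gamma$ is at most $R^{O(1)}$, with constants depending only on $a$.

Let $n$ be the largest multiple of $m$ not exceeding $\tau'K/2$. The hypothesis forces $K\ge R^C$, so $n\ge\tau'K/4$ for large $C$. Let $\mathcal A$ consist of the $n$ domains of smallest target weight. Each has $w_i\le2/K$. For $I=(i_1,\dots,i_s)\in\mathcal A^s$, put

$$u_I=\frac ns\sum_{l=1}^s\mathbf 1_{\{i_l\}},\qquad X=\langle u_I,h\rangle.$$

Then $\langle u_I,w\rangle\le\tau'$. There are two families of topics, each with masses proportional to a distribution of $I$.

- *Main topics* have loadings $\tau\mathbf 1+u_I$ and total mass $1$, with $I$ uniform on $\mathcal A^s$.
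- *Side topics* have loadings $\tau'\mathbf 1+u_I$ and total mass $m^a$.

In the *null instance*, side topics also have $I$ uniform on $\mathcal A^s$. We mark its quantities with a superscript $0$. In the *true instance*, $\mathcal A$ is partitioned uniformly at random into $m$ equal clusters. A side tuple is drawn by choosing a uniform cluster and then $s$ independent uniform members of it.

In every case, $\mathbb Eu_I=\mathbf 1_{\mathcal A}$. Applying Jensen's inequality to the main topics for the lower bound, both instances satisfy

$$\tau/2\le V_i(h)\le4m^a/\tau'\quad\text{for all }i\text{ and }h. \tag{11}$$

The same bounds hold for $\Psi$ and $\langle w,V\rangle$. Hence $L_i(h\mid N',D')\le\Gamma^{1+b}J^*(N',D')$ at every scale.

**Step 3: The True Instance Has a Good Mixture.** Let $h$ be uniform on one cluster. For main topics, $X=\frac ms\mathrm{Bin}(s,1/m)$ has mean $1$ and variance at most $\tau/4$. So $\Pr(X<1/2)\le\tau$, and $\mathbb E(\tau+X)^{-a}\le3$. For side topics, $X=m$ with probability $1/m$, and $X=0$ otherwise. Therefore

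$$\langle w,V\rangle\le6\tau+2m^a\tau'^{\,1-a}=8\tau,\qquad\Psi\le2+m^a\big(\tau'^{\,1-a}+m^{-a}\big)\le4.$$

By (10), $J^*\le8\tau(1+4^b)$.

**Step 4: The Null Instance Has None.** Fix any $h$, and let $Y=\tau+X$ with $I$ uniform on $\mathcal A^s$. The main topics and Jensen's inequality give

$$\langle w,V^0\rangle\ge\tau\,\mathbb EY^{-a}\ge\tau\,(\mathbb EY^{1-a})^{-b}.$$

Since $m^a\tau^{1-a}=1$, the side topics give

$$\Psi^0\ge m^a\,\mathbb EX^{1-a}\ge m^a\,\mathbb EY^{1-a}-1.$$

Using $1+x^b\ge((1+x)/2)^b$ for $x\ge0$, we conclude that

$$J^0(h)\ge\tau(m^a/2)^b\ge2RJ^*\quad\text{for every }h. \tag{12}$$

**Step 5: The Instances Look Alike.** Let $\Delta(h)$ be the largest Kolmogorov distance between the empirical distribution of the weights $h_i$ on a cluster and their empirical distribution on $\mathcal A$. Put

$$\varphi(t_1,\dots,t_s)=\Big(\tau'+\frac ns\sum_lt_l\Big)^{-a}.$$

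The side topics contribute to $V_i$ the amount

$$m^a\tau'\,\mathbb E\varphi(h_{i_1},\dots,h_{i_s})+m^a\,\mathbf 1[i\in\mathcal A]\,\mathbb E\big[\varphi(h_{i_1},\dots,h_{i_s})\mid i_1=i\big].$$

The function $\varphi$ is monotone in each argument and takes values in $[0,1/\tau']$. Condition on the cluster, and replace the free indices, one at a time, by uniform members of $\mathcal A$. Each replacement changes an expectation by at most $\Delta/\tau'$. So $|V_i-V_i^0|\le2m^as\Delta/\tau'$.

By (11), $V_i$ and $V_i^0$ agree within a factor $1+\Gamma s\Delta$. The same then holds for $\Psi$ and $\Psi^0$. Thus $L_i$ and $L_i^0$ agree within a factor $(1+\Gamma s\Delta)^{1+b}$ at every scale.

Choose $\zeta=\delta R^{-O(1)}$ such that $(1+\Gamma s\zeta)^{1+b}\le1+\delta\Gamma^{-1-b}$. If $\Delta(h)\le\zeta$, the null losses satisfy (3) for the true instance at every scale. Moreover, $J(h)\ge J^0(h)/2\ge RJ^*$ by (12).

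**Step 6: Concentration.** Answer every run with the null losses. The $Q$ queried mixtures and the output are then independent of the partition. Each cluster is a uniform sample of $n/m$ members of $\mathcal A$, drawn without replacement. By Hoeffding (1963), the frequency of a fixed subset in this sample deviates from its mean by more than $\zeta$ with probability at most $2e^{-2\zeta^2n/m}$.

Take a union bound over $m$ clusters, $n$ thresholds and $Q+1$ mixtures. The probability that some mixture has $\Delta>\zeta$ is at most

$$2K^2(Q+1)\exp\big(-\zeta^2\tau'K/(2m)\big).$$

For large enough $C$, the hypothesis makes this at most $1/2$. ∎

### C.4 Proof of Theorem 4.5(ii)

A Label Cover instance is a bipartite graph with a set of allowed label pairs on each edge. For every fixed $\gamma>0$, there is an alphabet size for which it is NP-hard to distinguish the following cases (Arora et al., 1998; Raz, 1998): some labeling satisfies every edge, or every labeling satisfies less than a fraction $\gamma$ of the edges.

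**Step 1: The Reduction.** We use the form (10). Let $M=R(1+2^b)$, and fix a rational $\tau>0$ with $(2\tau)^{-a}\ge4M$. Let $\mathcal E$ be the edge set and $\nu(v)=\deg(v)/(2|\mathcal E|)$.

Domain $0$ is the target. There is one further domain for each edge and each pair allowed on it. The topics are as follows.

- Edge $e$ has a topic of mass $1/|\mathcal E|$, with loading $\tau$ in domain $0$ and $|\mathcal E|$ in the domains of $e$. Write its exposure as $\tau h_0+t_e$.
- Each vertex–label pair $(v,l)$ used by some domain has a topic of mass $\nu(v)$, with loading $1/(2\nu(v))$ in the domains that give $v$ the label $l$. Write its exposure as $y_{vl}$.

All other loadings are zero. With $e$ a uniform edge,

$$J=\tau U(1+\Psi^b),\qquad U=\mathbb E_e(\tau h_0+t_e)^{-a}\ge1.$$

**Step 2: Completeness.** Given a labeling that satisfies every edge, put weight $1/|\mathcal E|$ on the corresponding domain of each edge. Then $U=1$ and $\Psi=2$. By continuity, $J^*\le\tau(1+2^b)$.

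**Step 3: Soundness.** Suppose a positive mixture has $J\le\tau M$. Then $U\le M$ and $\Psi\le M^{1/b}$. By Markov's inequality, at least three quarters of the edges have $t_e\ge\tau$.

For $e=(v,v')$, let $\chi_e$ be the minimum of $\frac12(y_{vl}^{-a}+y_{v'l'}^{-a})$ over its allowed pairs $(l,l')$. We may assume each edge has such a pair. Expanding one factor $y_{vl}$ as a sum over domains gives

$$M^{1/b}\ge\sum_{v,l}\nu(v)\,y_{vl}^{1-a}\ge\mathbb E_e[t_e\chi_e].$$

So at least half of the edges have both $t_e\ge\tau$ and $t_e\chi_e\le4M^{1/b}$. Each of these has an allowed pair whose two exposures are at least $\theta=(\tau/(8M^{1/b}))^{1/a}$.

Give each vertex $v$ the list $\{l:y_{vl}\ge\theta\}$. Since $\sum_{v,l}\nu(v)y_{vl}\le1$, the two lists of a random edge have expected total size at most $2/\theta$. Hence at least a quarter of the edges have an allowed pair in their lists and total list size at most $8/\theta$. Choosing labels independently and uniformly from the nonempty lists satisfies, in expectation, at least a fraction $\theta^2/64$ of the edges.

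Take $\gamma=\theta^2/64$, which depends only on $a$ and $R$. In the second case of Label Cover, every positive mixture then has $J>R\,\tau(1+2^b)$. This is a gap of $R$ between the two cases, and $R$ was arbitrary. ∎
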